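# Parallel First-Order Optimization in Every Dimension: Sharp Round–Width Tradeoffs via Tapered Tubes

Claude

*Autonomous unpublished manuscript*

## Abstract

What does one round of $q$ simultaneous queries buy in dimension $d$? For smooth strongly convex objectives with condition number $\kappa>1$, put

$$\Gamma=\log\frac{\sqrt\kappa}{\sqrt\kappa-1}+\frac{\log(q+1)}{d}.$$

We show that locating the minimizer to high accuracy $\delta$ takes $(1+o(1))\log(1/\delta)/\Gamma$ rounds whenever $\kappa\log(2qd)/d\to0$ or $\Gamma\to\infty$. The lower bound holds for $C^\infty$ objectives and for randomized algorithms with any fixed positive success probability. In particular, at fixed $\kappa$, even $e^{o(d)}$ queries per round cannot save a constant fraction of the rounds used by the optimal sequential method. The same formula gives the order of the complexity for all $d$ and $q$ at fixed $\kappa$, and for all $\kappa$ and $q$ at fixed $d$. This extends and sharpens a one-dimensional theorem of Li. The main construction confines a chain of affine functions to the convex hull of shrinking balls along a random path. It reveals one direction per round, and it can be nested indefinitely without increasing the dimension.

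## 1 Introduction

An optimizer can exploit curvature, or it can search. On a function with condition number $\kappa$, the best momentum method multiplies its distance bound by about $1-\kappa^{-1/2}$ per query. A grid of $q$ points in $\mathbb R^d$ resolves lengths to a relative scale of about $q^{-1/d}$. Multiplying the two gains suggests a contraction $e^{-\Gamma}$ per round, where

$$\Gamma_0=\log\frac{1}{1-\kappa^{-1/2}},\qquad \Gamma=\Gamma_0+\frac{\log(q+1)}d. \tag{1.1}$$

For $d=1$ and fixed $\kappa$, Li (preprint) proved that $\Theta_\kappa(\max\{1,\log(1/\delta)/\log(q+1)\})$ rounds are necessary and sufficient for distance $\delta$. That work leaves open the dependence on $d$, the dependence on $\kappa$, the leading constant, and the case of small success probability. Quadratic examples cannot settle these points for wide batches, since $d+1$ simultaneous gradients identify the minimizer of a quadratic. We ask:

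*When is $\Gamma$ the true progress per round, constant included, if the accuracy may be arbitrarily high compared with the dimension?*

**Why separate accuracy from dimension?** The usual hard instances spend a new orthogonal direction in every round, so they are exhausted after at most $d$ rounds. A bound proportional to $\log(1/\delta)$ in a given dimension must reuse directions. A sharp constant further requires that restarting the construction cost almost nothing.

**Result.** Let $R^*$ be the optimal number of rounds, randomized or deterministic. As $\log(1/\delta)/(\Gamma+\log 2\kappa)\to\infty$, we prove

$$R^*=(1+o(1))\,\frac{\log(1/\delta)}{\Gamma}\qquad\text{if}\quad \frac{\kappa\log(2qd)}d\to0\quad\text{or}\quad\Gamma\to\infty. \tag{1.2}$$

For $\delta\le(2\kappa)^{-C}$, we also prove

$$R^*=\Theta\left(\max\left\{1,\frac{\log(1/\delta)}\Gamma\right\}\right)\qquad\text{if}\quad\log(2qd)=O(d/\kappa)\quad\text{or}\quad\log(q+1)=\Omega(d). \tag{1.3}$$

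If either $\kappa$ or $d$ is bounded, (1.3) covers all values of the other parameters. If both grow, an intermediate range of widths remains. There we prove a lower bound but do not match it.

**Mechanism.** We build compactly supported perturbations of $|x|^2/2$, called shells. Each is affine on a small random ball that is difficult to query. Another shell can be placed in that ball without affecting the curvature bounds. For very wide batches, a cut-off linear function is already a good shell.

The first regime of (1.2) needs a shell that resists many rounds while shrinking by only about $1-\kappa^{-1/2}$ in each. We start from a chain of affine functions whose smoothing has this rate. A query far from the chain's path could expose later links through small accidental correlations. We prevent this by restricting the smoothing variable to a *tapered tube* around the path. The tube narrows quickly enough to hide its own continuation. Wherever it is thick enough to expose a later link, an earlier link dominates.

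**Position relative to prior work.** Nesting smooth perturbations on linear plateaus is Li's idea, and our one-round shell is a multidimensional version of that construction. Duchi et al. (2018) used nested localization for batched stochastic optimization. Accounting for first entries into nested regions also appears in Dorn et al. (2026). In one dimension, Gal and Miranker (1977) found condition-dependent contractions for deterministic root search.

The rate $1-\kappa^{-1/2}$ was attained by Van Scoy et al. (2018). Drori and Taylor (2022) and Taylor and Drori (2023) determined the exact minimax error of deterministic sequential methods, in a dimension that grows with the number of queries. Our affine chain is in the spirit of their lower bound. Obozov and Gasnikov (2026) determined the sequential randomized complexity in every dimension up to absolute constants. Their result gives the order for $q=1$, including condition numbers beyond our first regime. It does not give leading constants or round lower bounds for wide batches.

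Parallel lower bounds begin with Nemirovski (1994), who treated nonsmooth objectives. The randomized constructions of Balkanski and Singer (2018) and Diakonikolas and Guzmán (2019) need a dimension that grows with the number of rounds. Bubeck et al. (2019) introduced a convex wall that hides a nonsmooth chain from distant queries for nearly $\sqrt d$ rounds. Our tube serves the same purpose as their wall. Its new features are that it preserves the sharp strongly convex rate and ends in a plateau suitable for nesting.

**Reading guide.** Section 2 contains the model and the algorithms, and Section 3 the main statements. Section 4 develops the geometry, which Section 5 turns into round lower bounds. Sections 6 and 7 treat consequences and open cases. Appendix A proves a piercing lemma used by the algorithms.

## 2 Model and upper bounds

### 2.1 Function class and oracle

Norms are Euclidean, balls $B(x,r)$ are closed, and logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences. Let

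$$\mathcal F_\kappa^d=\{f\in C^\infty(\mathbb R^d):\ I\preceq\nabla^2f\preceq\kappa I,\ \ |x_f^*|\le1\},$$

where $x_f^*$ is the minimizer. General curvature bounds and initial radii reduce to this class by scaling.

**Assumption 2.1 (Batches).** In each round the algorithm submits at most $q$ points of $\mathbb R^d$. They are measurable functions of a private seed and of the replies from earlier rounds. The reply at $x$ is $(f(x),\nabla f(x))$.

**Assumption 2.2 (Guarantee).** After at most $R$ rounds the algorithm outputs an arbitrary point $\hat x$. For each $f\in\mathcal F_\kappa^d$, it achieves $|\hat x-x_f^*|\le\delta$ with probability at least $\pi$.

Write $R^*_\pi$ for the least such $R$, put $R^*_{\rm rand}=R^*_{2/3}$, and let $R^*_{\rm det}$ be the deterministic quantity. Throughout, $0<\delta<1$ and

$$A=\log\frac1\delta,\qquad \beta=\sqrt{\frac{\log(2qd)}d},\qquad \eta=\frac{\kappa-1}{\kappa+1}.$$

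We will use the elementary inequalities

$$\Gamma_0\ge\kappa^{-1/2},\qquad e^{-\Gamma_0}\le\eta\le2e^{-\Gamma_0},\qquad \Gamma-\Gamma_0\le\beta^2\le1+\Gamma. \tag{2.1}$$

Our lower bounds remain valid if a reply contains all derivatives at the query. Our upper bounds need only strong convexity and a Lipschitz gradient.

### 2.2 What momentum and search give

**Proposition 2.3 (Three rates).** *We have $R^*_{\rm det}\le\lceil (A+\log2\kappa)/g\rceil$ for each of the following choices:*

1. *$g=\Gamma_0$;*
2. *$g=\Gamma-\log(1+\Gamma)-C$, if this is positive;*
3. *$g=c_K>0$, depending only on $K$, if $\log(q+1)\ge d/K$.*

*Proof.* Taylor and Drori (2023, Theorem 3) give a method that, started at the origin, is within $\sqrt\kappa\,(1-\kappa^{-1/2})^R|x_f^*|$ of the minimizer after $R$ gradients. This proves item 1.

Next suppose $x_f^*$ lies in a known ball of radius $D$. Cover it by at most $q$ balls of radius $3q^{-1/d}D$ and query their centers. The center of least value is within $3\sqrt\kappa\,q^{-1/d}D$ of $x_f^*$. A gradient step of size $2/(\kappa+1)$ multiplies this bound by $\eta$. One round therefore contracts the radius by a factor of at most

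$$6\sqrt\kappa\,e^{-\Gamma_0}q^{-1/d}\le12\sqrt\kappa\,e^{-\Gamma}. \tag{2.2}$$

This proves item 2 for $\kappa\le4$.

For the other cases, maintain a convex set $P\ni x_f^*$, initially $B(0,1)$. Query the points supplied by Lemma A.1, and stop if a gradient vanishes. For each query $x$, discard all $y$ with $\langle\nabla f(x),y-x\rangle\ge0$. Such points satisfy $f(y)\ge f(x)$.

The remaining set is convex and contains none of the queries. By Lemma A.1, its relative volume is at most $C^d\log(2q)/q$, and at most $e^{-c_Kd}$ under the hypothesis of item 3. For $\kappa>4$ we have $\Gamma_0\le\log2$, and always $\log(2q)\le2d\Gamma$. Thus in both remaining cases the volume contracts by $e^{-dg}$ per round.

After the stated number of rounds, $\operatorname{vol}P<\theta^d\operatorname{vol}B(0,1)$ with $\theta=\delta/(2\sqrt\kappa)$. Some point of $(1-\theta)x_f^*+\theta B(0,1)$ has then been discarded. The query of least value has objective gap at most $\kappa(2\theta)^2/2$, so it is within $\delta$ of $x_f^*$. $\square$

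## 3 Main result and proof architecture

**Theorem 3.1 (Sharp round–width tradeoff).** *Let $d,q\ge1$ and $\kappa>1$.*

*(i) For all $\vartheta,\pi\in(0,1)$ there is $M=M(\vartheta,\pi)$ with the following property. Suppose that $A\ge M(\Gamma+\log2\kappa)$, and that either $d\ge M\kappa\log(2qd)$ or $\Gamma\ge M$. Then*

$$(1-\vartheta)\frac A\Gamma\le R^*_\pi\le R^*_{\rm det}\le(1+\vartheta)\frac A\Gamma .$$

*(ii) There are absolute constants $c,C_0$ such that, whenever $A\ge C_0\log2\kappa$,*

$$R^*_{\rm rand}\ge\max\left\{1,\frac{cA}{\Gamma+\beta}\right\}.$$

*(iii) Let $K\ge1$ and $A\ge C_0\log2\kappa$. If $\log(2qd)\le Kd/\kappa$ or $\log(q+1)\ge d/K$, then both $R^*_{\rm rand}$ and $R^*_{\rm det}$ are $\Theta_K(\max\{1,A/\Gamma\})$.*

With $K=2\kappa$, one of the alternatives in (iii) holds for every pair $(d,q)$. Hence, at fixed $\kappa$ and uniformly in dimension and width, the complexity is

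$$\Theta_\kappa\left(\max\left\{1,\frac{\log(1/\delta)}{1+d^{-1}\log(q+1)}\right\}\right).$$

With $K=2d$, the second alternative holds for every $\kappa$ and $q$.

### 3.1 The shells behind the theorem

**Definition 3.2.** An *$(N,s,p)$-shell with floor $\mu>0$* is a random pair $(b,z)$, where $b\in C^\infty(\mathbb R^d)$ is supported in $B(0,1)$, such that:

- **(S1)** $\mu I\preceq I+\nabla^2b\preceq\kappa\mu I$.
- **(S2)** $B(z,s)\subseteq B(0,1)$, and $\nabla b=-z$ on $B(z,s)$.
- **(S3)** Any procedure that makes $N$ rounds of at most $q$ queries to $b$, using a seed independent of $(b,z)$, queries a point of $B(z,s)$ with probability at most $p$. Replies may contain all derivatives.

**Theorem 3.3 (Two kinds of shell).**

*(a) For each $p\in(0,1)$ there is a $(1,s,p)$-shell with*

$$\log(1/s)\le\Gamma+\log(1/p)+C.$$

*(b) Let $18\beta\le\epsilon\le1/16$. For each integer $N$ with $2\le N+1\le1/(4\epsilon^2)$ there is an $(N,s,\epsilon)$-shell with*

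$$\log(1/s)\le(N+2)(\Gamma_0+32\epsilon)+C\log(1/\epsilon).$$

*Its floor does not depend on $N$.*

**Where the lower bound comes from.** A shell costs the algorithm $N$ rounds and uses up $\log(1/s)$ of the available scale $A$. Both quantities add under nesting. Their ratio is close to $\Gamma$ in (a) when $\Gamma$ is large. It is close to $\Gamma_0$ in (b) when $\epsilon\sqrt\kappa$ is small and the shell is long.

## 4 A smooth family with a hidden path

This section constructs both shells and verifies (S1) and (S2).

### 4.1 A cutoff and the one-round shell

Fix a smooth radial function $\chi:\mathbb R^d\to[0,1]$, supported in $B(0,1)$ and equal to one on $B(0,1/2)$. Use the same radial profile in every dimension. There is then an absolute constant $C_\chi\ge4$ bounding $2|\nabla\chi|+\|\nabla^2\chi\|$. If $H$ is smooth, $H(0)=0$ and $|\nabla H|\le\theta$, the product rule gives

$$\|\nabla^2(\chi H)-\chi\nabla^2H\|\le C_\chi\theta. \tag{4.1}$$

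*Proof of Theorem 3.3(a).* Let $r_*=e^{-\Gamma_0}/C_\chi$, draw $z$ uniformly from $B(0,r_*)$, and set

$$b(x)=-\chi(x)\langle z,x\rangle,\qquad s=r_*(p/q)^{1/d}.$$

By (4.1) and (2.1), $\|\nabla^2b\|\le\eta$. This gives (S1) with $\mu=1-\eta$. Since $B(z,s)\subseteq B(0,1/2)$, (S2) holds. The first batch is independent of $z$, and each of its points lies in $B(z,s)$ with probability at most $(s/r_*)^d=p/q$. This gives (S3). $\square$

### 4.2 The path, the tube and the chain

Take $\epsilon$ and $N$ as in Theorem 3.3(b), and put $n=N+1$. Then $\epsilon\sqrt n\le1/2$ and $n\le d/2$. Define $w$, $\rho$ and $a_j$ by

$$1-w=(1-8\epsilon)(1-\kappa^{-1/2}),\qquad \rho=(1-8\epsilon)(1-w),\qquad a_j=\rho^{j-1}\quad(j\ge1).$$

Note that $8\epsilon\le w\le1-\rho$.

Let $v_1,\dots,v_n$ be orthonormal. For a vector named $x$, $y$ or $u$, a subscript denotes a coordinate in this frame, so that $y_j=\langle y,v_j\rangle$. Let $\Pi_t$ be the projection onto the orthogonal complement of $v_1,\dots,v_t$. For $0\le j,t\le n$, define the path points, their radii, and the tube by

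$$z_j=\sum_{i=1}^ja_iv_i,\qquad r_j=\epsilon\sum_{i=j+1}^na_i,\qquad \mathcal T_t=\operatorname{conv}\bigcup_{j=0}^tB(z_j,r_j).$$

The radii satisfy $r_n=0$ and $r_j\le\epsilon a_{j+1}/w\le a_{j+1}/8$. Every $y\in\mathcal T_t$ has a representation

$$y=\sum_{j=0}^t\lambda_jz_j+ru,\qquad r=\sum_{j=0}^t\lambda_jr_j\ge r_t,\qquad |u|\le1, \tag{4.2}$$

where $\lambda$ is a probability vector. We call $r$ the *thickness* of the representation.

The chain consists of the affine functions $\ell_1,\dots,\ell_n$ given by

$$e_j(y)=a_j(a_j-y_j),\qquad S_t(y)=\sum_{i=1}^te_i(y)=\langle z_t,z_t-y\rangle,\qquad \ell_j=S_{j-1}+\frac{e_j}w .$$

For $1\le t\le n$, put $\varphi_t=\max_{1\le j\le t}\ell_j$ and

$$h_t(x)=\max_{y\in\mathcal T_t}\left\{\langle x,y\rangle-\frac{|y|^2/2+w^2\varphi_t(y)}{1-w^2}\right\}. \tag{4.3}$$

This function depends on the frame only through $v_1,\dots,v_t$. It is the conjugate of a $(1-w^2)^{-1}$-strongly convex function. Hence it is convex, its gradient is $(1-w^2)$-Lipschitz, and $\nabla h_t(x)$ is the unique maximizer in (4.3). A point $y\in\mathcal T_t$ is that maximizer exactly when

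$$(1-w^2)x-y\in w^2\partial\varphi_t(y)+\mathcal N_t(y), \tag{4.4}$$

where $\mathcal N_t(y)$ is the normal cone of $\mathcal T_t$ at $y$.

Before smoothing, the hard objective is $|x|^2/2-h_n(x)$. Its curvature lies between $w^2$ and $1$.

### 4.3 Thickness has a price

A thick representation must put weight on early path points. The chain detects this weight.

**Lemma 4.1 (Thickness bound).** *Let $1\le t\le n$, let $y$ have a representation (4.2), and put $G=\max\{0,\ w(\varphi_t(y)-S_t(y))\}$. Then*

$$r\le2r_t+\frac{G}{4a_{t+1}}.$$

*Proof.* Evaluate all functions at $y$, and let $E_j=\sum_{i=j}^te_i$, with $E_{t+1}=0$. For $1\le j\le t$,

$$G\ge w(\ell_j-S_t)=e_j-wE_j=(1-w)E_j-E_{j+1}.$$

It follows that $(1-w)(G+wE_j)\le G+wE_{j+1}$. Backward induction gives

$$e_j\le G+wE_j\le\frac{G}{(1-w)^{t+1-j}}=(1-8\epsilon)^{t+1-j}\,\frac{Ga_j}{a_{t+1}}. \tag{4.5}$$

Let $m_j=\sum_{i<j}\lambda_i$. From (4.2),

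$$\frac{e_j}{a_j}=m_ja_j-ru_j,\qquad r=r_t+\epsilon\sum_{j=1}^tm_ja_j. \tag{4.6}$$

Divide (4.5) by $a_j$, sum over $j$, and use $\sum_j u_j\le\sqrt n$. This yields

$$r\le r_t+\epsilon\left(\frac{G}{8\epsilon a_{t+1}}+r\sqrt n\right)\le r_t+\frac{G}{8a_{t+1}}+\frac r2 .\qquad\square$$

**Lemma 4.2 (Plateau).** *We have $\nabla h_n=z_n$ on $B(z_n,16\epsilon^2\rho^n)$. Moreover, $z_n\notin\mathcal T_{n-1}$.*

*Proof.* Apply Lemma 4.1 with $t=n$. It gives $r\le G/(4\rho^n)$ for every representation of a point $y\in\mathcal T_n$. At $y=z_n$ all the $e_j$ vanish, so every representation of $z_n$ has thickness zero. Points of $\mathcal T_{n-1}$ have representations of thickness at least $r_{n-1}>0$. This proves the second claim.

For general $y\in\mathcal T_n$, we have $z_n-y=\sum_jm_ja_jv_j-ru$. Thus (4.6) gives $|y-z_n|\le r/\epsilon+r\le2r/\epsilon$. If $y\ne z_n$, then $G>0$ and

$$w(\varphi_n(y)-S_n(y))=G\ge2\epsilon\rho^n|y-z_n|.$$

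Subtract the objective in (4.3) at $z_n$ from its value at $y$, and multiply by $1-w^2$. The result is

$$(1-w^2)\langle x-z_n,y-z_n\rangle-\tfrac12|y-z_n|^2-w^2(\varphi_n(y)-S_n(y)).$$

This is nonpositive when $|x-z_n|\le2w\epsilon\rho^n$. Since $w\ge8\epsilon$, the first claim follows. $\square$

### 4.4 Exact agreement with a truncated function

The next lemma is the core of the argument. It places no bound on $|x|$ and no condition on the first $t-1$ coordinates.

**Lemma 4.3 (Hiding).** *Let $1\le t<n$, and suppose that*

$$|x_l|\le\epsilon\max\{|\Pi_tx|,r_t\}\qquad(t\le l\le n). \tag{4.7}$$

*Then $h_n(x)=h_t(x)$.*

*Proof.* Let $y=\nabla h_t(x)$, and fix a representation (4.2). Its thickness $r$ is positive. The vector $x'=(1-w^2)x$ also satisfies (4.7). By (4.4),

$$x'+w^2\xi=y+\omega,\qquad -\xi\in\partial\varphi_t(y),\qquad \omega\in\mathcal N_t(y). \tag{4.8}$$

Here $\xi$ is a convex combination of the vectors $-\nabla\ell_j=z_{j-1}+a_jv_j/w$ with $j\le t$. In particular $\Pi_t\xi=0$ and $\langle\xi,v_t\rangle\le a_t/w$.

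Put $\nu=|\omega|$. Normality means that

$$\langle\omega,y\rangle=\max_{0\le j\le t}\big(\langle\omega,z_j\rangle+r_j\nu\big).$$

If $\nu>0$, comparison with (4.2) forces $u=\omega/\nu$. It also forces $\lambda_j=0$ unless $j$ attains the maximum. In all cases, then, $\omega=\nu u$.

*The new coordinates are small.* Applying $\Pi_t$ to (4.8) gives $\Pi_tx'=(r+\nu)\Pi_tu$. Hence (4.7) implies $|x'_l|\le\epsilon(r+\nu)$ for $l\ge t$, and so

$$|u_l|\le\epsilon,\qquad |y_l|\le\epsilon r\qquad(t<l\le n). \tag{4.9}$$

We claim also that

$$y_t\le wa_t+\epsilon r. \tag{4.10}$$

Coordinate $t$ of (4.8) gives $y_t\le wa_t+\epsilon r+\nu(\epsilon-u_t)$. This proves the claim unless $\nu>0$ and $u_t<\epsilon$. In that case

$$(\langle u,z_t\rangle+r_t)-(\langle u,z_{t-1}\rangle+r_{t-1})=a_t(u_t-\epsilon)<0.$$

Then $\lambda_t=0$, and $y_t=ru_t\le\epsilon r$.

*Later balls are invisible.* For $l>t$, (4.9) gives

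$$(\langle u,z_l\rangle+r_l)-(\langle u,z_t\rangle+r_t)=\sum_{i=t+1}^la_i(u_i-\epsilon)\le0.$$

Therefore $\omega\in\mathcal N_n(y)$.

*Later links are invisible.* Write $a=a_{t+1}$. For $i>t$, (4.9) gives $e_i(y)\le a_i(a+\epsilon r)$. Since $wa_i\le a_i-a_{i+1}$, every $l>t$ satisfies

$$w(\ell_l(y)-S_t(y))=w\sum_{t<i<l}e_i(y)+e_l(y)\le a(a+\epsilon r). \tag{4.11}$$

Suppose first that $r\le a$. We have $(1-w)a_t\ge(1+8\epsilon)a$, so (4.10) gives

$$w(\ell_t(y)-S_t(y))=(1-w)a_t(a_t-y_t)\ge(1+7\epsilon)a^2\ge a(a+\epsilon r).$$

Suppose instead that $r>a$. Then $r_t\le r/8$, and Lemma 4.1 gives

$$w(\varphi_t(y)-S_t(y))\ge3ar\ge a(a+\epsilon r).$$

In either case (4.11) shows that $\varphi_n(y)=\varphi_t(y)$. As $\varphi_n\ge\varphi_t$ everywhere, $-\xi\in\partial\varphi_n(y)$.

Thus (4.8) is also the optimality condition for $h_n(x)$. The two maxima are attained at the same point and have the same value. $\square$

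### 4.5 Smoothing and compact support

Set

$$\sigma=\frac{\epsilon^2\rho^n}8,\qquad \gamma=\epsilon^2\rho,\qquad \Lambda=\frac{2C_\chi}{w\gamma}.$$

Let $\zeta$ be a smooth radial probability density supported in $B(0,\sigma)$. By rotation invariance, the number $k_0=(h_n*\zeta)(0)$ does not depend on the frame. Define

$$b_t(x)=-\Lambda^{-2}\chi(x)\big[(h_t*\zeta)(\Lambda x)-k_0\big].$$

Like $h_t$, this function depends only on $v_1,\dots,v_t$. The shell is

$$b=b_n,\qquad z=z_n/\Lambda,\qquad s=\sigma/\Lambda.$$

**Curvature.** The tube lies in $B(0,2/w)$, so $|\nabla h_n|\le2/w$. By (4.1), the eigenvalues of $I+\nabla^2b$ lie in $[w^2-\gamma,\,1+\gamma]$. Also,

$$w^2-\kappa^{-1}\ge w(w-\kappa^{-1/2})=8\epsilon w(1-\kappa^{-1/2})\ge2\gamma.$$

Hence (S1) holds with $\mu=(1+\gamma)/\kappa$, which does not depend on $N$.

**Plateau and radius.** The ball $B(z,s)$ lies in $B(0,1/2)$, so Lemma 4.2 gives (S2). Finally,

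$$s\ge\frac{\epsilon^5\rho^{N+2}}{2C_\chi},\qquad \log\frac1\rho\le\Gamma_0+32\epsilon.$$

These are the bounds required in Theorem 3.3(b). Only (S3) remains.

## 5 Information revealed by successive batches

### 5.1 One direction per round

*Completion of Theorem 3.3(b).* Draw the orthonormal frame uniformly. Given a procedure, consider an auxiliary run in which round $t$ is answered using $b_t$, for $1\le t\le N$. The queries of round $t$ in this run depend only on the seed and on $v_1,\dots,v_{t-1}$.

Condition on these data, and let $x$ be $\Lambda$ times one such query. Each $v_l$ with $l\ge t$ is uniform on the unit sphere of a subspace of dimension $d'\ge d/2$. For a unit vector $e$ in that subspace, the standard cap bound is $\mathbb P(|\langle e,v_l\rangle|>\theta)\le2e^{-d'\theta^2/2}$ (Ball, 1997, Lemma 2.2). Consequently,

$$|x_l|\le\frac\epsilon4|\Pi_{t-1}x|\qquad(t\le l\le n) \tag{5.1}$$

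holds for all queries in all $N$ rounds, except with probability $2qn^2e^{-d\epsilon^2/64}$. The assumption $\epsilon\ge18\beta$ gives $1/\epsilon\le d$ and $d\epsilon^2\ge320\log(q/\epsilon)$. The exceptional probability is therefore at most $q\epsilon^{-4}(\epsilon/q)^5\le\epsilon$.

Assume (5.1). Then $|\Pi_{t-1}x|\le2|\Pi_tx|$. Moreover $r_t\ge\epsilon\rho^{n-1}$, so $4\sigma\le\epsilon r_t/2$. Every $x'\in B(x,2\sigma)$ thus satisfies, for $l\ge t$,

$$|x'_l|\le\frac\epsilon2|\Pi_tx'|+4\sigma\le\epsilon\max\{|\Pi_tx'|,r_t\}.$$

By Lemma 4.3, $h_n=h_t$ on $B(x,2\sigma)$. Hence $b=b_t$ in a neighborhood of the query. Induction on $t$ shows that the true and auxiliary runs coincide.

Finally, $\nabla h_n(x)=\nabla h_t(x)\in\mathcal T_t$, and this set does not contain $z_n$. By Lemma 4.2, $x\notin B(z_n,\sigma)$. No query enters $B(z,s)$, which proves (S3). $\square$

### 5.2 Nested shells

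**Lemma 5.1 (Rounds add).** *Suppose there are $(N_i,s_i,p)$-shells, $1\le i\le m$, with a common floor $\mu$. If $\delta\le\prod_is_i$, then*

$$R^*_\pi\ge\left(1-\frac p\pi\right)\sum_{i=1}^mN_i .$$

*Proof.* Draw the shells $(b^{(i)},z^{(i)})$ independently. Starting from $D_0=1$ and $Z_0=0$, set

$$D_i=s_iD_{i-1},\qquad Z_i=Z_{i-1}+D_{i-1}z^{(i)},\qquad B_i=B(Z_i,D_i),$$

and define

$$f_k(x)=\frac{|x|^2}2+\sum_{i=1}^kD_{i-1}^2\,b^{(i)}\!\left(\frac{x-Z_{i-1}}{D_{i-1}}\right).$$

The balls are nested. The $i$th summand vanishes outside $B_{i-1}$ and is affine on $B_i$. At any point, at most one summand therefore has a nonzero Hessian. On $B_m$ we have $\nabla f_m(x)=x-Z_m$. It follows that $f_m/\mu\in\mathcal F_\kappa^d$, with minimizer $Z_m$.

Run an $R$-round algorithm with success probability at least $\pi$ on this function, and count its output as a query in round $R+1$. Let $T_i$ be the first round with a query in $B_i$, or $\infty$ if there is none. Call $i$ *fast* if $T_{i-1}<\infty$ and $T_i<T_{i-1}+N_i$.

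To bound the probability of this event, condition on the seed and the first $i-1$ shells. Since $f_m=f_i$ outside $B_i$, replacing $f_m$ by $f_i$ changes no query up to and including round $T_i$. In the run on $f_i/\mu$, replies before round $T_{i-1}$ do not involve $b^{(i)}$. Each later reply can be computed from one query to $b^{(i)}$. Applying (S3) to the $N_i$ rounds beginning at $T_{i-1}$ shows that $i$ is fast with probability at most $p$.

Let $F$ be the sum of $N_i$ over fast indices. Then $\mathbb EF\le p\sum_iN_i$. On success, $T_m\le R+1$, and so

$$R\ge T_m-T_0\ge\sum_iN_i-F.$$

Success has probability at least $\pi$, and $F\ge0$. Hence $\pi(\sum_iN_i-R)\le\mathbb EF$, which proves the lemma. $\square$

**Proposition 5.2 (Explicit lower bounds).** *Let $R=R^*_\pi$. For $0<p\le\pi/2$,*

$$A\le\big((1+2p/\pi)R+1\big)\big(\Gamma+\log(1/p)+C\big). \tag{5.2}$$

*For $18\beta\le\epsilon\le\min\{1/16,\pi/2\}$,*

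$$A\le\big((1+2\epsilon/\pi)R+3\big)\big((1+\epsilon)\Gamma_0+C\epsilon\big)+C\log(1/\epsilon). \tag{5.3}$$

*Proof.* The integer $N=\lfloor(1+2p/\pi)R\rfloor+1$ satisfies $(1-p/\pi)N>R$. By Lemma 5.1, $A<\sum_i\log(1/s_i)$ for every admissible list of shells with $\sum_iN_i=N$. Taking $N$ one-round shells gives (5.2).

For (5.3), put $p=\epsilon$. Theorem 3.3(b) permits every length up to $\lfloor1/(4\epsilon^2)\rfloor-1\ge1/(5\epsilon^2)$. Split $N$ into $m\le1+5\epsilon^2N$ permitted lengths. Then

$$\sum_i\log\frac1{s_i}\le(N+2m)(\Gamma_0+32\epsilon)+Cm\log\frac1\epsilon\le(N+2)\big((1+\epsilon)\Gamma_0+C\epsilon\big)+C\log\frac1\epsilon .$$

The last step uses $10\epsilon^2\le\epsilon$ and $\epsilon\log(1/\epsilon)\le1$. $\square$

### 5.3 Completion of the main theorem

*Proof of Theorem 3.1(i).* Here $o(1)$ refers to $M\to\infty$ with $\pi$ fixed, uniformly in all other parameters. By hypothesis, $\Gamma$ and $\log2\kappa$ are $o(A)$.

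Suppose $d\ge M\kappa\log(2qd)$, and take $\epsilon=18/\sqrt{M\kappa}$. For large $M$ this is admissible in (5.3). By (2.1),

$$\epsilon=o(1),\qquad \epsilon=o(\Gamma_0),\qquad \Gamma=(1+o(1))\Gamma_0.$$

Also $\log(1/\epsilon)\le\log(M\kappa)=o(A)$. Thus (5.3) gives $R^*_\pi\ge(1-o(1))A/\Gamma$. Item 1 of Proposition 2.3 gives the matching upper bound.

If instead $\Gamma\ge M$, use (5.2) with $p=1/\Gamma$, together with item 2 of Proposition 2.3. Both rates are $\Gamma+O(\log\Gamma)=(1+o(1))\Gamma$.

*Proof of (ii).* Let $R=R^*_{\rm rand}$. Two quadratics centered at antipodal unit vectors have disjoint success regions, so $R\ge1$.

If $18\beta\le1/32$, apply (5.3) with $\epsilon=18\beta+\kappa^{-1/2}/32$. This gives

$$A\le CR(\Gamma+\beta)+C\log2\kappa,$$

and the last term is at most $A/2$ when $C_0$ is large. If $18\beta>1/32$, then (5.2) with $p=1/3$ gives $A\le3R(\Gamma+C)\le C'R(\Gamma+\beta)$.

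*Proof of (iii).* It suffices to check that $\beta=O_K(\Gamma)$ and that Proposition 2.3 offers a rate $g=\Omega_K(\Gamma)$.

If $\kappa\beta^2\le K$, then (2.1) gives $\beta\le\sqrt K\,\Gamma_0$ and $\Gamma\le(1+K)\Gamma_0$. Use item 1.

If $\log(q+1)\ge d/K$, then $\Gamma\ge1/K$ and $\beta\le1+\Gamma\le(K+1)\Gamma$. Use item 2 when $\Gamma$ exceeds a large absolute constant, and item 3 otherwise. $\square$

## 6 Consequences in other models

### 6.1 The interval, uniformly in the condition number

In Li's model, $f\in C^\infty([0,1])$ satisfies $1\le f''\le\kappa$, queries lie in $[0,1]$, and the minimizer may be an endpoint.

**Corollary 6.1.** *In this model, let $\Gamma=\log\big((q+1)\sqrt\kappa/(\sqrt\kappa-1)\big)$. For all $\kappa>1$, $q\ge1$ and $0<\delta<1/2$, the randomized and deterministic complexities are*

$$\Theta\big(\max\{1,\log(1/\delta)/\Gamma\}\big),$$

*with absolute constants. If $\Gamma\to\infty$ and $\log(1/\delta)/\Gamma\to\infty$, they are $(1+o(1))\log(1/\delta)/\Gamma$, for every fixed positive success probability.*

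*Proof.* If $f\in\mathcal F_\kappa^1$, then $u\mapsto f(2u-1)/4$ belongs to the interval class. Thus (5.2) and the one-round bound apply with $2\delta$ in place of $\delta$. Since $\Gamma\ge\log2$, the choices $p=1/3$ and $p=1/\Gamma$ give the two lower bounds.

For the upper bound, divide a bracket of length $D$ into $q+1$ equal cells and query the interior division points. The gradient signs select a cell, which has a queried endpoint. A projected gradient step of size $2/(\kappa+1)$ from that endpoint lands within $\eta D/(q+1)$ of the minimizer. The bracket therefore contracts by $\min\{1,2\eta\}/(q+1)$. The resulting rate is at least $\max\{\log2,\ \Gamma-\log4\}\ge\Gamma/3$. $\square$

### 6.2 Objective gap

On $\mathcal F_\kappa^d$, the gap lies between $|x-x_f^*|^2/2$ and $\kappa|x-x_f^*|^2/2$. The complexity of reaching gap $\Delta$ is therefore between the distance complexities at $\sqrt{2\Delta}$ and $\sqrt{2\Delta/\kappa}$. After enlarging $M$ and $C_0$, every part of Theorem 3.1 holds for this criterion with $A=\frac12\log(1/\Delta)$.

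### 6.3 Total work without a width cap

**Corollary 6.2.** *Fix $d$, $\kappa>1$ and $R\ge1$, and allow batches of arbitrary random size. As $\delta\to0$, the least worst-case expected number of queries for success probability $2/3$ in $R$ rounds is $\Theta_{d,\kappa,R}(\delta^{-d/R})$.*

*Proof.* The upper bound follows from (2.2). For the lower bound, nest $R+1$ of the functions from Section 4.1. Use radii $s_1=\dots=s_R=s=(6\delta/r_*)^{1/R}$ and $s_{R+1}=r_*/6$. Their product is $\delta$, and $s\le r_*$ for small $\delta$.

Use the notation of Lemma 5.1. On success there is a least $i\in\{1,\dots,R+1\}$ with $T_i\le i$, and for this index $T_{i-1}=T_i=i$. The seed and the first $i-1$ shells determine whether $T_{i-1}=i$, and in that case they also determine the batch of round $i$. Each point of this batch lies in $B_i$ with conditional probability at most $(s_i/r_*)^d$.

If $Q$ bounds the expected query count, summing over $i$ gives $2/3\le(s/r_*)^dQ+1/6$. Hence $Q\ge\frac12(r_*/s)^d$. $\square$

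## 7 What is settled, and what remains

The two terms of $\Gamma$ describe different ways of making progress. When $\kappa\log(2qd)$ is small compared with $d$, the sequential rate is optimal to first order, even against randomization, wide batches and higher derivatives. When $q^{1/d}$ is large, search contributes $(1+o(1))\log(q+1)/d$ per round. In both cases, lowering the success probability to a small constant leaves the leading term unchanged.

Two gaps remain in this analysis. First, when $d/\kappa\ll\log(2qd)$ and $\log(q+1)\ll d$, we prove only the lower bound of Theorem 3.1(ii), and we do not claim that $\Gamma$ is the correct rate. Second, when $\log(q+1)/d$ and $\kappa$ tend to constants in $(0,\infty)$ and $(1,\infty)$, we determine the order but not the leading constant. This includes fixed $q$ and $\kappa$ on the interval.

All bounds concern oracle information. We make no claim that the piercing sets of Appendix A can be computed efficiently.

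## A Piercing large convex subsets

Solomon and Weiss (2014) used the ε-net theorem to pierce convex sets of large volume, and Naszódi (2019) used it to find inscribed polytopes. We combine these ideas while tracking the dimension.

**Lemma A.1.** *Let $P\subset\mathbb R^d$ be bounded and convex, with positive volume. For either value of $\theta$ below, some set of at most $q$ points meets every convex $S\subseteq P$ with $\operatorname{vol}S>\theta\operatorname{vol}P$:*

*(a) $\theta=C^d\log(2q)/q$;*

*(b) $\theta=e^{-c_Kd}$, provided $\log(q+1)\ge d/K$.*

We use four published facts.

- For a probability measure and a family of VC-dimension at most $V$, some $k$ points meet every member of measure at least $CV\log(2k)/k$. The points may be taken in any set of full measure (Haussler and Welzl, 1987; Blumer et al., 1989). We apply this only to halfspaces and polytopes.
- Convex hulls of $k\ge2$ points in $\mathbb R^d$ form a family of VC-dimension at most $8d^2k\log_2k$ (Kupavskii, 2020).
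- If $W$ has a log-concave density $p$ on $\mathbb R^d$, then $\operatorname{Var}(\log p(W))\le d$ (Fradelizi et al., 2016).
- A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume (Grünbaum, 1960).

*Proof.* For $0<\tau\le1/2$, define the *core* $S_\tau$ to be the set of points $x$ such that every closed halfspace containing $x$ contains at least a fraction $\tau$ of $S$.

By the first fact, some $(d/\tau)^C$ points of $S$ meet every halfspace containing such a fraction. Their convex hull lies in $S$ and, by separation, contains $S_\tau$. Now apply the first two facts to hulls of this size. For any probability measure $\nu$, we obtain $q$ points that meet every convex $S$ satisfying

$$\nu(S_\tau)\ge(d/\tau)^{C_1}\frac{\log(2q)}q, \tag{A.1}$$

where $C_1$ is absolute.

To estimate the mass of the core, let $Y_1,Y_2,\dots$ be independent and uniform on $S$, and let $X$ be the mean of the first $m$. For each $x\notin S_\tau$, choose a closed halfspace $H(x)\ni x$ containing less than a fraction $\tau$ of $S$. Halfspaces with rational coefficients suffice, so this choice can be made measurable. Put

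$$E=\{(y,x):x\notin S_\tau,\ y\in H(x)\}.$$

A halfspace containing the mean contains one of the points. By symmetry,

$$\mathbb P(X\notin S_\tau)\le m\,\mathbb P\big((Y_1,X)\in E\big). \tag{A.2}$$

*Part (a).* Take $m=2$ and $\tau=2^{-d-2}$. The pair $(Y_1,X)$ has density at most $2^d/(\operatorname{vol}S)^2$ on $S\times S$. The right side of (A.2) is thus at most $2^{d+1}\tau=1/2$. Since $X$ has density at most $2^d/\operatorname{vol}S$, we get $\operatorname{vol}S_\tau\ge2^{-d-1}\operatorname{vol}S$. Apply (A.1) with $\nu$ uniform on $P$.

*Part (b).* If $d$ is bounded in terms of $K$, the centroid alone suffices by the fourth fact, for small enough $c_K$. We may therefore assume that $d$ is large in terms of $K$.

Choose $\alpha>0$ with $(3C_1+1)\alpha<1/(2K)$. Choose an integer $m_0\ge2$ with $\log m_0\le\alpha(m_0-1)$, and require $c_K\le\alpha/m_0$. Let $\nu$ be the law of the mean of a random number of independent uniform points of $P$, that number being uniform on $\{1,\dots,m_0\}$. This measure does not depend on $S$.

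Let $p_j$ and $H_j$ be the density and differential entropy of $W_j=Y_1+\dots+Y_j$. Each $p_j$ is log-concave. Since $W_{m_0}\in m_0S$, we have $H_{m_0}-H_1\le d\log m_0$. Hence some $m\in\{2,\dots,m_0\}$ has $H_m-H_{m-1}\le\alpha d$.

The likelihood ratio between the law of $(Y_1,X)$ and the product of its marginals is $p_{m-1}(W_m-Y_1)/p_m(W_m)$. Its logarithm has mean $H_m-H_{m-1}$ and, by the third fact, variance at most $4d$. It therefore exceeds $2\alpha d$ with probability at most $4/(\alpha^2d)$. Under the product law, $E$ has probability at most $\tau$. With $\tau=e^{-3\alpha d}$, (A.2) gives

$$\mathbb P(X\notin S_\tau)\le m_0\left(\frac4{\alpha^2d}+e^{-\alpha d}\right)\le\frac12 .$$

With probability at least $e^{-c_Kdm_0}/m_0$, the experiment defining $\nu$ draws exactly $m$ points and all of them fall in $S$. Thus $\nu(S_\tau)\ge e^{-\alpha d}/(2m_0)$. Finally, $\log(2q)/q\le Ce^{-d/(2K)}$, so the choice of $\alpha$ gives (A.1) for all large $d$. $\square$
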